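# On the Worst-case Strength of n-step MIR Inequalities for Single-node Capacitated Flow Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kianfar [Discrete Applied Mathematics 160 (2012) 1567–1582] applied *n-step mixed integer rounding (MIR)* to two single-node flow sets with integer capacity variables: a set $Y$ with one flow variable, and a set $Z$ with a flow variable on each of $N$ arcs. His inequalities extend the *partition inequalities* of Pochet and Wolsey from divisible to arbitrary capacities. We determine how well they approximate the convex hull, as measured by the largest ratio between the relaxed and the true maximum of a linear function.

With parameters chosen among the capacities, the worst-case ratio for $Y$ is exactly $3/2$. For $Z$ with $N\ge2$ arcs forming at most $m$ divisible chains, it is exactly $2-2^{-\min\{m,N-1\}}$. One step already attains these guarantees.

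We then allow any number of steps, any parameters, any valid base inequality, and $r$ successive rounds. On explicit instances of $Z$ with $O(N)$-bit capacities, the ratio remains at least $2-10N^{-1/(r+1)}$, although the linear relaxation with truncated capacities has ratio at most $2$. To guarantee a fixed ratio strictly between $3/2$ and $2$, $\Theta(\log N)$ rounds are necessary and sufficient. In contrast, one elementary family with unequal flow coefficients guarantees $3/2$.

*Key words:* n-step mixed integer rounding, partition inequality, capacitated flow set, integrality ratio, rank, lower bound

## 1. Introduction

A family of inequalities can define many facets of a mixed integer set and still approximate its convex hull poorly. We study this issue for the single-node capacitated flow sets

$$Y=\Big\{(x,y)\in\mathbb Z_+^N\times\mathbb R_+ : y\le \sum\nolimits_{j\in J}C_jx_j,\ y\le b\Big\}$$

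and

$$Z=\Big\{(x,y)\in\mathbb Z_+^N\times\mathbb R_+^N : \sum\nolimits_{j\in J}y_j\le b,\ y_j\le C_jx_j \text{ for } j\in J\Big\}.$$

Here $J=\{1,\dots,N\}$, and $b>0$ and $0<C_1\le\dots\le C_N$ are rational. The variable $x_j$ counts the capacity modules installed on arc $j$.

Pochet and Wolsey [17] treated the cases $Y_d$ and $Z_d$ in which each capacity divides the next. Their partition inequalities yield the convex hull of $Y_d$ and are valid for $Z_d$. Kianfar [11] recovered these inequalities from the $n$-step MIR functions of Kianfar and Fathi [12], and obtained facets for $Y$ and $Z$ without divisibility. This leaves open how much of the convex hull the inequalities capture, and how much more the same method could capture.

In another direction, Goemans [10] compared families of inequalities by their worst-case effect on a relaxation. Bodur et al. [3, 4] bounded several cutting-plane ranks of packing and covering programs from below by the logarithm of the integrality ratio. Bounds of that form are constant when the ratio is at most $2$, as it is here. Faenza et al. [9] showed that a fixed number of Chvátal–Gomory rounds leaves an unbounded gap for the minimum knapsack problem. For split cuts, Dey [8] proved logarithmic rank bounds for intersection and mixing cuts, and Dash and Dubey [7] proved linear bounds for integer-free polytopes with few facets. On the positive side, Bienstock and McClosky [2] gave provably tight extended formulations for certain fixed-charge flow sets. To our knowledge, the worst-case strength of the inequalities in [11, 17] for $Y$, $Z_d$ and $Z$ has not been determined.

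In this paper we determine it exactly, for the maximization of a linear function. The worst-case ratio is $3/2$ for $Y$ and for $Z_d$, and $2-2^{1-N}$ for $Z$ with $N\ge2$ arcs. The bounds for $Z_d$ and $Z$ do not improve if one adds every valid inequality whose nonzero flow coefficients are equal.

Our main lower bound concerns the method itself. As $N$ grows, any fixed number of rounds of $n$-step MIR leaves a worst-case ratio for $Z$ that tends to $2$. This holds for all choices of steps, parameters and base inequalities, and for all other mixed-integer knapsack cuts with one aggregated continuous variable. It holds even if one starts from all valid inequalities with a fixed number of distinct flow coefficients.

Section 2 fixes notation. Sections 3 and 4 give the exact ratios for $Y$ and $Z$, Section 5 treats repeated rounds, and Section 6 lists the remaining questions.

## 2. Brief review

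### 2.1. n-step MIR inequalities for Y and Z

Let $\alpha=(\alpha_1,\dots,\alpha_n)$ be positive. For real $u$, put $u^{(0)}=u$, and let $u^{(i)}$ be the remainder of $u^{(i-1)}$ modulo $\alpha_i$. Suppose that $\beta^{(n)}>0$ and $\lceil\beta^{(i-1)}/\alpha_i\rceil\le\alpha_{i-1}/\alpha_i$ for $i=2,\dots,n$. With $\omega_i=\beta^{(n)}\prod_{l=i+1}^n\lceil\beta^{(l-1)}/\alpha_l\rceil$, the $n$-step MIR function is

$$\mu(u)=\begin{cases}\sum_{i=1}^{l}\omega_i\lfloor u^{(i-1)}/\alpha_i\rfloor+\omega_l&\text{if $l\in\{1,\dots,n\}$ is least with }u^{(l)}\ge\beta^{(l)},\\[2pt] \sum_{i=1}^{n}\omega_i\lfloor u^{(i-1)}/\alpha_i\rfloor+u^{(n)}&\text{if there is no such }l.\end{cases}$$

By [12], the inequality $\sum_j\mu(u_j)x_j+s\ge\mu(\beta)$ is valid for

$$K=\Big\{(x,s)\in\mathbb Z_+^N\times\mathbb R_+:\sum\nolimits_j u_jx_j+s\ge\beta\Big\}.$$

For $n=1$ we have $\mu(u)=\beta^{(1)}\lfloor u/\alpha_1\rfloor+\min\{u^{(1)},\beta^{(1)}\}$, so $\mu(u)\le u$ for $u\ge0$.

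Put $a_j=\min\{C_j,b\}$ and $\beta=b$. The inequalities of [11] for $Y$ and $Z$ are

$$y-\sum\nolimits_{j\in J}\mu(a_j)x_j\le b-\mu(b),\tag{1}$$

$$\sum\nolimits_{j\in S}\big(y_j-\mu(a_j)x_j\big)\le b-\mu(b),\qquad S\subseteq J.\tag{2}$$

The parameters $\alpha_1>\dots>\alpha_n$ are capacities not exceeding $b$. In (2) they belong to arcs of $S$.

### 2.2. The ratio of a relaxation

The linear relaxation of $Z$ with truncated capacities is

$$P=\Big\{(x,y)\ge0:\sum\nolimits_j y_j\le b,\ y_j\le a_jx_j\text{ for }j\in J\Big\}.$$

We use three further relaxations.

- $R_Y$ is defined by $x\ge0$, $0\le y\le b$, $y\le\sum_ja_jx_j$ and all inequalities (1).
- $R_Z$ is $P$ together with all inequalities (2).
- $P_t$ is $P$ together with all valid inequalities for $Z$ whose $y$-coefficients take at most $t$ distinct nonzero values. In particular, $P_1\subseteq R_Z$.

For a relaxation $R$ of $W\in\{Y,Z\}$, define its *ratio* by

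$$\rho(R)=\inf\{\rho\ge1:R\subseteq\rho\operatorname{conv}(W)\}.$$

Since $\operatorname{conv}(W)$ is a polyhedron containing the origin, $\rho(R)$ is the least $\rho\ge1$ such that $py-cx\le\rho$ holds on $R$ whenever $py-cx\le1$ holds on $W$. Every valid inequality $py-cx\le\gamma$ has $c\ge0$ and $\gamma\ge0$. A *worst-case ratio* is a supremum over instances.

**Remark 1.** We use only the validity of (1) and (2). The facet statement for the pure integer knapsack set in [11, Theorem 10 of the preprint] needs an additional hypothesis. For $4x_1+9x_2\ge10$, the parameter $\alpha_1=4$ gives $2x_1+5x_2\ge6$. This is not a facet, being the sum of $x_2\ge0$ and twice the valid inequality $x_1+2x_2\ge3$.

## 3. n-step MIR for Y and its worst-case ratio

Section 3.1 contains two lemmas used throughout the paper. Section 3.2 applies them to $Y$.

### 3.1. Preliminary lemmas

Write $u^+=\max\{u,0\}$. For an integer $k\ge1$ and $h=b/(k+1)$, define

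$$G^k(x,y)=\sum_{j:\,a_j>h}\frac{(y_j-hx_j)^+}{a_j-h}.$$

For $k=1$, we write $\delta_j=a_j-b/2$ and denote the $j$th term by $G_j$.

**Lemma 1.** *On $P$, the $j$th term of $G^k$ is at most $x_j$, and the sum of $x_j$ over the positive terms is less than $k+1$. Hence $G^k\le k$ on $Z$, and $\rho(R)\ge G^k(z)/k$ for every point $z$ of a relaxation $R$ of $Z$.*

*Proof.* The first claim follows from $y_j\le a_jx_j$. A positive term has $hx_j<y_j$, and $\sum_jy_j\le(k+1)h$, which gives the second. On $Z$ the sum in question is an integer, so $G^k\le k$. The last claim follows because $G^k$ is convex and positively homogeneous. □

Let $L=\{j:b/2<a_j<b\}$. In upper bound proofs we scale the flows so that $b=1$.

**Lemma 2.** *Let $b=1$, and let $py-cx\le1$ be valid for $Z$. Put $w_j=p_ja_j-c_j$, let $\lambda$ be the maximum of $1$ and the numbers $w_j/a_j$ for $j\notin L$, and put $\varphi_j(u)=(p_j-\lambda)u-c_j$.*

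(i) *We have $\lambda\le3/2$. Also, $\rho(P)\le1+1/k$ if $k$ is a positive integer with $a_j\le1/k$ for all $j$. In particular, $\rho(P)\le2$ always.*

(ii) *For $j\in L$, we have $\varphi_j(1/2)\le0$ and $\varphi_j(a_j)\le3/2-\lambda$.*

(iii) *On $P$, we have $py-cx\le1+\frac12\max\{1,\sum_{j\in L}G_j\}$.*

*Proof.* (i). Filling $k_j=\lfloor1/a_j\rfloor$ modules of arc $j$ is feasible, so $k_jw_j\le1$. Thus $w_j/a_j\le1/(k_ja_j)\le1+1/k_j$. An arc outside $L$ has $a_j=1$ or $k_j\ge2$, so $\lambda\le3/2$. On $P$,

$$p_jy_j-c_jx_j\le(w_j/a_j)\,y_j.\tag{3}$$

Summing (3) gives the bound on $\rho(P)$.

(ii). Two modules of arc $j$ can carry flow $1$, so $p_j-2c_j\le1\le\lambda$. This is the first claim.

The second claim says that $w_j+\lambda(1-a_j)\le3/2$. If $\lambda=1$, it follows from $w_j\le1$. Otherwise $\lambda=w_i/a_i$ for an arc with $a_i\le1/2$ and $0<w_i\le1/2$. Put $l=\lfloor(1-a_j)/a_i\rfloor$. One full module of $j$ and $l$ full modules of $i$ are feasible together, so

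$$w_j+\lambda(1-a_j)\le w_j+(l+1)w_i\le1+w_i\le3/2.$$

(iii). For $j\in L$, the function $\varphi_j$ is affine and $\varphi_j(0)\le0$. By (ii), $\varphi_j(u)\le(3/2-\lambda)(u-1/2)^+/\delta_j$ on $[0,a_j]$. Taking $u=y_j/x_j$ gives

$$p_jy_j-c_jx_j\le\lambda y_j+(3/2-\lambda)G_j,$$

which also holds if $x_j=0$. Using (3) for the other arcs, we get $py-cx\le\lambda+(3/2-\lambda)\Gamma$, where $\Gamma=\max\{1,\sum_{j\in L}G_j\}$. This bound is nonincreasing in $\lambda$, and $\lambda\ge1$. □

### 3.2. The worst-case ratio for Y is 3/2

**Theorem 3.** *Every instance has $\rho(R_Y)\le3/2$, even if only the 1-step inequalities (1) are used. With all inequalities (1), there are instances with $N=2$ whose ratios tend to $3/2$.*

*Proof.* *Upper bound.* Let $b=1$, let $py-cx\le1$ be valid for $Y$, and let $(x,y)\in R_Y$. The inequality $p\sum_jy_j-cx\le1$ is valid for $Z$, so Lemma 2 applies with all $p_j=p$. If $p\le\lambda$, then $py-cx\le\lambda\le3/2$.

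Otherwise put $q=p-\lambda$, $\delta^*=(3/2-\lambda)/q$ and $s=\sum_ja_jx_j-y\ge0$. For $j\notin L$ we have $\varphi_j(a_j)\le0$. For $j\in L$, Lemma 2(ii) gives $\varphi_j(a_j)\le q\min\{\delta^*,\delta_j\}$. Therefore

$$py-cx=\lambda y+\sum_j\varphi_j(a_j)x_j-qs\le\frac32+qf(\delta^*),$$

where

$$f(\delta)=\sum_{j\in L}\min\{\delta,\delta_j\}x_j-s-\delta.$$

For $i\in L$, the 1-step inequality with parameter $a_i$ reads

$$\sum\nolimits_j\big(a_j-\mu(a_j)\big)x_j-s\le2\delta_i.$$

Its $x$-coefficients are nonnegative. For $j\in L$ they equal $\delta_i+\min\{\delta_i,\delta_j\}\ge2\min\{\delta_i,\delta_j\}$. Hence $f(\delta_i)\le0$. Also $f(0)\le0$. The function $f$ is affine between consecutive points of $\{0\}\cup\{\delta_i:i\in L\}$ and decreasing after the last one. Thus $f(\delta^*)\le0$.

*Lower bound.* For an integer $M\ge3$, take $b=2M^2$, $C_1=M^2-M+1$ and $C_2=M^2+M$. The possible parameter vectors are $(C_2)$, $(C_2,C_1)$ and $(C_1)$. The first two give the same inequality, so (1) consists of

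$$y-(M^2-M)(x_1+x_2)\le2M,\qquad y-(2M-2)(x_1+2x_2)\le2M^2-6M+6.$$

The point $(x_1,x_2,y)=(1,1,b+1)$ satisfies $y=C_1x_1+C_2x_2$. It violates these two inequalities and $y\le b$ by exactly $1$, and all three right-hand sides are at least $2M$. Its multiple by $2M/(2M+1)$ therefore lies in $R_Y$.

With $s=C_1x_1+C_2x_2-y$, we claim that

$$x_1/2+x_2-2s\le1\tag{4}$$

is valid for $Y$. If $C_1x_1+C_2x_2\le b$, then $x$ is one of $(0,0),(1,0),(2,0),(0,1)$, and (4) holds. Otherwise $s\ge1$. Since $C_1\ge C_2/2$, we have $x_1/2+x_2\le(b+s)/C_2\le2+s$, and (4) again holds. At the scaled point, the left side of (4) is $3M/(2M+1)$, which tends to $3/2$. □

## 4. n-step MIR for Z and its worst-case ratio

A *divisible chain* is a set of arcs in which each capacity divides the next. Thus $Z_d$ is the case of one chain. Our upper bound needs only the following consequence of (2).

**Lemma 4.** *Let $(x,y)\in P$ satisfy the 1-step inequalities (2). Let $A\subseteq L$ consist of arcs with $G_j>0$. Then, for every $i\in A$,*

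$$\sum_{j\in A:\,a_j=a_i}G_j+\sum_{j\in A:\,a_j\le a_i}x_j\le2.$$

*Proof.* Take $S=\{j\in A:a_j\le a_i\}$ and $\alpha_1=a_i$. Then $\mu(a_j)=b/2-\delta_i$ on $S$, and $b-\mu(b)=2\delta_i$. So (2) becomes $\sum_{j\in S}(\delta_jG_j+\delta_ix_j)\le2\delta_i$. Divide by $\delta_i$, and drop the terms in $G_j$ with $a_j<a_i$. □

### 4.1. The exact ratio

**Theorem 5.** *Let $N\ge2$, $m\ge1$ and $d=\min\{m,N-1\}$. Over the instances of $Z$ with $N$ arcs that can be partitioned into at most $m$ divisible chains,*

$$\sup\rho(R_Z)=\sup\rho(P_1)=2-2^{-d}.$$

*The upper bound holds even if only the 1-step inequalities (2) are added to $P$.*

*Proof.* *Upper bound.* Let $b=1$, let $py-cx\le1$ be valid for $Z$, and let $(x,y)$ be as in Lemma 4. Partition $A=\{j\in L:G_j>0\}$ into classes $A_1,\dots,A_q$ of equal capacity, in increasing order. No number in $(1/2,1)$ divides a different one, so $q\le m$.

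Put $F_l=\frac12\sum_{j\in A_l}(G_j+x_j)$ and $H_l=F_1+\dots+F_l$, with $H_0=0$. Since $G_j\le x_j$, Lemma 4 gives $2F_l+H_{l-1}\le2$. Thus $H_l\le1+H_{l-1}/2$, and

$$\sum\nolimits_{j\in L}G_j\le H_q\le2-2^{1-q}.\tag{5}$$

If $q\le d$, the bound follows from (5) and Lemma 2(iii).

Otherwise $q=N=d+1$, so every arc is in $A$. The affine function $p_ju-c_j$ is at most $1/2$ at $u=1/2$ and at most $1$ at $u=a_j$. Evaluating it at $y_j/x_j\in[1/2,a_j]$ gives $p_jy_j-c_jx_j\le(G_j+x_j)/2$. Hence $py-cx\le H_N\le2-2^{-d}$.

*Lower bound.* For an integer $M\ge2$ and $j=1,\dots,d+1$, put

$$\sigma_j=M^j,\qquad \tau_j=\sum_{l<j}2^{j-l}\sigma_l,\qquad \delta_j=\sigma_j+\tau_j.$$

Let $h=\delta_{d+1}$ and $b=2h$. Set $C_j=h+\delta_j$ for $j\le d$, and $C_j=2C_d$ for $j>d$. These capacities form $d$ divisible chains, and $a_j=h+\delta_j$ for all $j\le d+1$. Consider the point

$$\bar x_j=2^{1-j},\qquad \bar y_j=(h+\sigma_j)\bar x_j\qquad(j\le d+1),$$

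with all other coordinates zero.

We show that this point lies in $P_1$. The constraints of $P$ themselves have at most one nonzero value among their flow coefficients, so it suffices to check valid inequalities of that kind. Those with no positive flow coefficient hold at every nonnegative point. The others can be scaled to the form $\sum_{j\in S}y_j-cx\le\gamma$.

For $j\in S$ with $j\le d+1$, put $f_j=h+\sigma_j-c_j$. The left side at our point is at most $\sum\bar x_jf_j$. Two modules carrying $b$ give $2h-2c_j\le\gamma$, and one module carrying $a_j$ gives $h+\delta_j-c_j\le\gamma$. Therefore

$$f_j\le\min\{\gamma/2+\sigma_j,\ \gamma-\tau_j\}.$$

If no $f_j$ is positive, the inequality holds. Otherwise, let $i$ be the largest index with $f_i>0$. The left side is then at most

$$\bar x_i(\gamma-\tau_i)+\sum_{j<i}\bar x_j(\gamma/2+\sigma_j)=\gamma,$$

because $\bar x_i+\frac12\sum_{j<i}\bar x_j=1$ and $\bar x_i\tau_i=\sum_{j<i}\bar x_j\sigma_j$.

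Lemma 1 now gives $\rho(P_1)\ge\sum_{j=1}^{d+1}2^{1-j}\sigma_j/\delta_j$. As $M\to\infty$, this tends to $2-2^{-d}$. Since $P_1\subseteq R_Z$, both suprema equal this value. □

**Example 1.** Take $N=3$, $d=2$ and $M=10$. Then $b=2480$ and $C=(1250,1360,2720)$. The point $\bar x=(1,\frac12,\frac14)$, $\bar y=(1250,670,560)$ satisfies every inequality (2), even with arbitrary real parameters. However, the left side of the valid inequality

$$\frac{y_1-1240x_1}{10}+\frac{y_2-1240x_2}{120}+\frac{y_3-1240x_3}{1240}\le1$$

exceeds $1.61$ at this point. □

### 4.2. Consequences for partition inequalities and unequal flow coefficients

**Corollary 6.** *For $Z_d$ with any fixed $N\ge2$, the relaxation consisting of $P$ and the partition inequalities of [17] has worst-case ratio exactly $3/2$.*

*Proof.* With one chain, Lemma 4 uses (2) only for a set $S$ of arcs of equal capacity. That inequality is the partition inequality for $S$ with one block [11, Theorem 17], so the upper bound of Theorem 5 applies. All partition inequalities have flow coefficients in $\{0,1\}$, so the lower bound applies too. □

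The condition $G^1\le1$ represents one linear inequality for each subset of its terms. A most violated one is found in $O(N)$ operations by keeping the positive terms.

**Corollary 7.** *For arbitrary capacities, $P\cap\{G^1\le1\}$ has ratio at most $3/2$. Its worst-case ratio remains $3/2$ after all inequalities (2) are added.*

*Proof.* The upper bound is Lemma 2(iii). For the lower bound, use the capacities in Theorem 3, and scale $x=(1,1)$, $y=(C_1,C_2)$ by $2M/(2M+1)$. Inequalities (2) with $S=\{1,2\}$ were checked there. The other inequalities (2), and $G^1\le1$, each involve only one arc, and the restriction of the point to either arc lies in $\operatorname{conv}(Z)$. Now apply (4) with $y=y_1+y_2$. □

The inequality $G^1\le1$ expresses that at most one arc carries more than $b/2$. We claim no novelty for this observation, only for its guarantee. See [13] for related inequalities that carry knapsack information over to binary flow sets.

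## 5. Repeated n-step MIR for Z

Theorem 5 does not cover base inequalities that weight the arcs differently, or that are built from earlier cuts. We now allow both.

### 5.1. Row cuts

We write inequalities as $g\le0$, with $g$ affine. Let $Q$ be closed and convex, with $Z\subseteq Q\subseteq P$. Call $g\le0$ a *row cut* for $Q$ if there are inequalities $g'\le0$ and $g''\le0$, valid for $Q$ and with the same $y$-coefficients as $g$, such that

$$g\le\max\{g',g''\}\quad\text{on }\mathbb Z_+^N\times\mathbb R^N.\tag{6}$$

Row cuts are valid for $Z$, and they include all inequalities valid for $Q$. They are a mixed-integer analogue of the semantic cuts discussed in [7]. Put $Q^{(0)}=Q$, and let $Q^{(r+1)}$ be the set defined by all row cuts for $Q^{(r)}$.

Every $n$-step MIR cut is a row cut. To see this, let $s$ be any affine function such that $s\ge0$ and $ux+s\ge\beta$ hold on $Q$. If $\pi x+s\ge\pi_0$ is valid for the corresponding set $K$, then $\pi_0-\pi x\le(\beta-ux)^+$ for $x\in\mathbb Z_+^N$. Thus (6) holds with

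$$g=\pi_0-\pi x-s,\qquad g'=-s,\qquad g''=\beta-ux-s.$$

Consequently, the relaxation obtained by $r$ rounds of all $n$-step MIR cuts contains $P^{(r)}$. Since the MIR and split closures of a rational polyhedron coincide [14], that relaxation is contained in the $r$th split closure [6] of $P$.

### 5.2. A fixed number of rounds does not improve the worst-case ratio

For positive integers $k$ and $N$, consider the instance

$$h=k2^N,\qquad b=(k+1)h,\qquad \Delta_j=2^{j-1},\qquad C_j=h+\Delta_j\quad(j\in J).\tag{7}$$

All capacities are at most $b/k$, so $\rho(P)\le1+1/k$ by Lemma 2(i).

**Theorem 8.** *For instance (7) and all integers $r\ge0$ and $t\ge1$,*

$$\rho\big(P^{(r)}\big)\ge\Big(1+\frac1k\Big)\Big(1-5kN^{-1/(r+1)}\Big),\tag{8}$$

$$\rho\big(P_t^{(r)}\big)\ge\Big(1+\frac1k\Big)\Big(1-5k\,(t/N)^{1/(r+2)}\Big).\tag{9}$$

The proof tracks a family of infeasible points with integral $x$, in the spirit of the rank arguments in [5, 8]. Counting the points that a cut removes does not suffice here, because $\sum_jy_j\le b$ already removes all of them. Instead, we compare their violations with the slack at nearby feasible points.

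For $j\in J$ and $\tau\in[-1,1]$, let $z_j(\tau)$ be the point whose only nonzero coordinates are

$$x_j=k+1,\qquad y_j=(k+1)(h+\tau\Delta_j).$$

Put $z_{N+1}(\tau)=0$. For an affine function $g$ with $y$-coefficients $p$, write $g_j(\tau)=g(z_j(\tau))/(k+1)$. Then

$$g_j(\tau)=g_j(0)+\tau p_j\Delta_j\qquad(j\in J).\tag{10}$$

Fix $\eta\in(0,1)$, and define

$$E_j(g)=g_j(1-\eta)^+,\qquad D_i(g)=-g_i(-1).$$

For $B\ge1$, call $g$ *$B$-balanced* if

$$\sum_{j<i}E_j(g)\le B\,D_i(g)\qquad\text{for }i=1,\dots,N+1.\tag{11}$$

Call a relaxation $B$-balanced if every inequality valid for it is.

The $B$-balanced functions form a closed convex cone that contains the constant $-1$. By Farkas' lemma for possibly infinite systems, every consequence of a consistent system lies in the closed cone generated by its defining functions and $-1$. It therefore suffices to check (11) for the inequalities that define a relaxation.

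**Lemma 9.** *Let $g\le0$ be valid for $Z$. Then $D_i(g)\ge0$ for all $i$. If $j<i\le N+1$ and $E_j(g)>0$, then*

$$E_j(g)\le p_j\Delta_j\le(k/\eta)D_i(g).$$

*Proof.* The points $z_i(-1)$ and $z_j(0)$ lie in $Z$, so $D_i(g)\ge0$ and $g_j(0)\le0$. By (10), $0<E_j(g)\le(1-\eta)p_j\Delta_j$. This gives the first inequality.

The point $(z_j(1)+kz_i(-1))/(k+1)$ also lies in $Z$. It has one full module on arc $j$ and, if $i\le N$, $k$ modules on arc $i$. Its total flow is $b+\Delta_j-k\Delta_i\le b$ if $i\le N$, and $C_j\le b$ otherwise. Hence $g_j(1)\le kD_i(g)$. Finally, $\eta p_j\Delta_j=g_j(1)-E_j(g)\le kD_i(g)$. □

**Lemma 10.** *The relaxation $P$ is $1$-balanced, and $P_t$ is $(2kt/\eta)$-balanced.*

*Proof.* For $g=\sum_jy_j-b$, we have $E_j(g)\le\Delta_j$, $D_i(g)=\Delta_i$ for $i\le N$, and $D_{N+1}(g)=h$. Thus (11) holds with $B=1$. Every other constraint of $P$ holds at all points $z_j(\tau)$, so it has $E_j=0$ and $D_i\ge0$.

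Now let $g\le0$ be valid for $Z$, with at most $t$ distinct nonzero flow coefficients. Fix $i$, and group the indices $j<i$ with $E_j(g)>0$ by the value of $p_j$. By Lemma 9 these values are positive, so there are at most $t$ groups. A group with largest index $l$ contributes at most

$$p_l\sum\nolimits_{j\le l}\Delta_j\le2p_l\Delta_l\le(2k/\eta)D_i(g)$$

to the left side of (11). Summing over the groups proves the claim. □

**Lemma 11.** *If $Q$ is $B$-balanced, then $Q^{(1)}$ is $(4kB/\eta)$-balanced.*

*Proof.* Let $g$ be a row cut obtained from $g'$ and $g''$, and fix $i$. The points $z_j(1-\eta)$ have integral $x$, so (6) gives $E_j(g)\le\max\{E_j(g'),E_j(g'')\}$.

Let $A=\{j<i:0<E_j(g)\le E_j(g')\}$. Suppose that $A$ is nonempty, and let $l$ be its largest element. Since $g$ and $g'$ have the same flow coefficients, (10) gives

$$D_l(g')=(2-\eta)p_l\Delta_l-E_l(g')\le2p_l\Delta_l-E_l(g).$$

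Apply (11) to $g'$ at index $l$, and then use $B\ge1$ and Lemma 9 for $g$:

$$\sum_{j\in A}E_j(g)\le E_l(g)+B\,D_l(g')\le2Bp_l\Delta_l\le\frac{2kB}{\eta}D_i(g).$$

The same bound holds for the set defined by $g''$. The two sets cover all $j<i$ with $E_j(g)>0$. □

*Proof of Theorem 8.* Let $Q$ be a closed convex $B$-balanced relaxation. For every inequality $g\le0$ valid for $Q$, condition (11) at $i=N+1$ implies

$$\sum\nolimits_{j\in J}g\big(z_j(1-\eta)\big)+B\,g(0)\le0.$$

Hence $\bar z=\frac1{N+B}\sum_{j\in J}z_j(1-\eta)$ lies in $Q$. Since $G^k(\bar z)=(k+1)(1-\eta)N/(N+B)$, Lemma 1 gives

$$\rho(Q)\ge(1+1/k)(1-\eta-B/N).\tag{12}$$

For (8), put $\varepsilon=N^{-1/(r+1)}$. For (9), put $\varepsilon=(t/N)^{1/(r+2)}$. Both claims are trivial if $4k\varepsilon\ge1$, so assume otherwise and set $\eta=4k\varepsilon$.

By Lemmas 10 and 11, $P^{(r)}$ is $\varepsilon^{-r}$-balanced and $P_t^{(r)}$ is $t\varepsilon^{-(r+1)}$-balanced. In both cases $B/N=\varepsilon$. Since $\eta+\varepsilon\le5k\varepsilon$, the result follows from (12). □

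**Remark 2.** Bound (8) also holds for the binary single-node flow set of Padberg, Van Roy and Wolsey [16] with $(k+1)N$ arcs, even if (6) is required only for binary $x$. Replace arc $j$ by $k+1$ parallel copies, let $z_j(\tau)$ open all of them with flow $h+\tau\Delta_j$ each, and read $p_j$ as their average flow coefficient. These points satisfy $x\le1$. The point $(z_j(1)+kz_i(-1))/(k+1)$ in Lemma 9 is now an average of feasible points. The rest of the proof is unchanged.

### 5.3. The logarithmic order is best possible

Repeated disjunctions are known to converge to the mixed-integer hull of a polytope [15]. The rate we need follows from an entropy potential, a device familiar from the rounding of convex hierarchies (compare [1]). Let $S_r$ denote the $r$th split closure of $P$.

**Theorem 12.** *For every instance of $Z$ and every $r\ge1$,*

$$\rho(S_{r+1})\le\frac32+8\Big(\frac{\ln(5N)}{r}\Big)^{1/3}.$$

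*Proof.* Let $b=1$ and $\varepsilon=(\ln(5N)/r)^{1/3}$. Since $\rho(P)\le2$, we may assume $\varepsilon<1/16$. Fix $\bar z\in S_{r+1}$, and let $T=\{j\in L:G_j(\bar z)>0\}$. For $z=(x,y)$, define

$$V(z)=\sum_{j\in T}G_j(z)-1-3\varepsilon,\qquad \Psi(x)=\sum_{j\in T}\psi(x_j),$$

where $\psi(0)=0$, $\psi(v)=v\ln(3e/v)$ on $(0,3]$, and $\psi(v)=3$ for $v>3$. The function $V$ is convex, and it is at most $1$ on $P$ by Lemma 1. The function $\psi$ is nonnegative, nondecreasing and concave. We prove by induction on $l\ge0$ that

$$l\,\frac{\varepsilon^2}{6}\,V(z)\le\Psi(x)\qquad\text{for all }z\in S_{l+1}.\tag{13}$$

This is immediate if $l=0$ or $V(z)\le0$, so assume that neither holds.

Let $A=\{j\in T:G_j(z)>0\}$. For $i\in A$, put $X_i=\sum_{j\in A,\,j\le i}x_j$, which is less than $2$. We claim that some $X_i$ has distance at least $\varepsilon$ from the integers.

Suppose not. Since $\sum_{j\in A}x_j>1+3\varepsilon$, there is a first $i$ with $X_i>2-\varepsilon$. The earlier arcs of $A$ have total $x$-value below $1+\varepsilon$, and the later ones have total $x$-value below $\varepsilon$. The 1-step inequalities hold on $S_1$, so Lemma 4 gives $G_i\le2-X_i<\varepsilon$. Since $G_j\le x_j$, we obtain $V(z)<0$, a contradiction.

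So there is a set $U\subseteq A$ for which $\sum_{j\in U}x_j$ is less than $2$ and has distance at least $\varepsilon$ from the integers. Splitting on this sum writes $z$ as a proper convex combination of points $z^1,z^2\in S_l$, with $\sum_{j\in U}|x_j^\nu-x_j|\ge\varepsilon$ for $\nu=1,2$. Coordinates that vanish in $x$ vanish in both points, and we omit them.

Move from $x$ towards $x^\nu$ along the direction $\xi$ normalized by $\sum_{j\in U}|\xi_j|=1$. For $0\le\theta<\varepsilon$, the coordinates of $x+\theta\xi$ in $U$ sum to at most $3$. By the Cauchy–Schwarz inequality,

$$\frac{d^2}{d\theta^2}\sum_{j\in U}\psi(x_j+\theta\xi_j)=-\sum_{j\in U}\frac{\xi_j^2}{x_j+\theta\xi_j}\le-\frac13.$$

Together with concavity, this gives $\Psi(x^\nu)\le\Psi(x)+\nabla\Psi(x)(x^\nu-x)-\varepsilon^2/6$. Average these two inequalities with the weights of the convex combination. The induction hypothesis, the convexity of $V$ and the bound $V\le1$ then give

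$$\Psi(x)\ge\frac{\varepsilon^2}{6}\big((l-1)V(z)+1\big)\ge l\,\frac{\varepsilon^2}{6}\,V(z).$$

This proves (13).

Finally, $\sum_{j\in T}\bar x_j\le2$, so $\Psi(\bar x)\le N\psi(2/N)\le2\ln(5N)$. By (13) with $l=r$, we get $V(\bar z)\le12\varepsilon$. Thus $\sum_{j\in L}G_j(\bar z)\le1+15\varepsilon$, and Lemma 2(iii) gives the result. □

**Corollary 13.** *Fix $\rho_0\in(3/2,2)$. Starting from $P$, the least number of rounds that guarantees ratio at most $\rho_0$ for all instances of $Z$ with $N$ arcs is $\Theta(\log N)$. This holds whether a round adds all split cuts, all $n$-step MIR cuts, or all row cuts.*

*Proof.* By (8) with $k=1$, row cuts require $r+1\ge\ln N/\ln\big(10/(2-\rho_0)\big)$. By Theorem 12, $O(\log N)$ rounds of split cuts suffice. The inclusions in Section 5.1 give the remaining cases. □

## 6. Conclusion

We found the exact worst-case ratios of the $n$-step MIR inequalities of [11] for $Y$, $Z_d$ and $Z$. In each case, the first step already provides the full guarantee. For $Z$, neither other parameters nor other base inequalities can give a guarantee below $2$, uniformly in $N$, within a fixed number of rounds. The inequalities $G^1\le1$ give $3/2$ directly, by using a separate flow coefficient for each capacity.

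These are worst-case statements about maximization, and the lower bounds for $Z$ use capacities that are exponential in $N$. We have not determined the worst-case ratio for $Y$ when arbitrary real parameters are allowed, or the corresponding ratio for cost minimization over the pure integer knapsack set.
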